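\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\title{How Much Must Top Trees Be Slowed Down?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\TF}{\widetilde{T}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\maketitle

\begin{abstract}
Dudek and Gawrychowski [CPM 2018] made the top tree compression scheme of Bille et al. worst-case optimal by forbidding its $t^\text{th}$ iteration to merge clusters larger than $\alpha^t$, where $\alpha=10/9$. We determine all constants $\alpha>1$ for which this works. The threshold is the plastic number $\rho=1.3247\ldots$, the real root of $x^3=x+1$. For trees with $n$ nodes and $\sigma\ge2$ labels, the worst-case size of the top DAG is $\Theta(\frac{n}{\log_\sigma n})$ if $\alpha\le\rho$, and $\Theta(\frac{n}{\log_\sigma n}\log\log_\sigma n)$ if $\alpha>\rho$. The loss above $\rho$ occurs for every rule that proposes a maximal set of disjoint merges in each iteration, even a rule that inspects the whole labeled tree. We also show that the optimal worst-case height of the rooted top trees used in this scheme is $\log_\rho n\pm O(1)$. The choice $\alpha=\rho$ attains this height and the optimal order of size simultaneously.
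\end{abstract}

\section{Introduction}

The compression scheme of Bille et al.~\cite{BGLW} assembles a labeled tree from its edges by repeatedly merging pairs of \emph{clusters}. The merges form a binary tree called the top tree, and sharing its equal subtrees gives the top DAG. The size of the DAG determines the space, and its height bounds the time of navigational queries. For trees with $n$ nodes and $\sigma$ labels, a counting argument shows that size $\Omega(n/\log_\sigma n)$ is sometimes necessary~\cite{BGLW}. The original construction merges greedily, in iterations. It exceeds this bound by a factor of $O(\log\log_\sigma n)$, as proved by H\"ubschle-Schneider and Raman~\cite{HR}, and Dudek and Gawrychowski~\cite{DG} found trees on which it does lose this factor. Lohrey et al.~\cite{LRS} obtained size $O(n/\log_\sigma n)$ with a two-phase algorithm.

Dudek and Gawrychowski also showed that the greedy construction becomes optimal if it is \emph{slowed down}: in the $t^\text{th}$ iteration, every proposed merge that involves a cluster larger than $\alpha^t$ is cancelled. Their choice $\alpha=10/9$ is dictated by the analysis, which needs $\alpha$ to be smaller than $8/7$, the factor by which an iteration is known to shrink the tree. On the other hand, for $\alpha\ge2$ nothing is ever cancelled. This raises the question of how much slowing down is really needed.

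We answer it exactly. Let $\rho=1.3247\ldots$ be the real root of $x^3=x+1$. Throughout the paper $\sigma\ge2$, and bounds on the size of the DAG are stated for $\log_\sigma n$ larger than a suitable constant. Constants may depend on $\alpha$, or on the function $f$ below, but not on $n$ or $\sigma$.

\begin{theorem}\label{thm:threshold}
Fix $\alpha>1$. Over trees with $n$ nodes and $\sigma$ labels, the worst-case size of the top DAG built by the slowed-down algorithm with parameter $\alpha$ is
\[
\Theta\Big(\frac{n}{\log_\sigma n}\Big)\quad\text{if }\alpha\le\rho,
\qquad\qquad
\Theta\Big(\frac{n}{\log_\sigma n}\log\log_\sigma n\Big)\quad\text{if }\alpha>\rho.
\]
\end{theorem}

The lower bound in~\cite{DG} follows one particular rule for pairing clusters. One could hope that a better rule, perhaps guided by the labels as suggested in~\cite{HR}, would allow a larger $\alpha$ or need no slowing down at all. We show that no greedy rule does. For a positive function $f$, call a sequence of iterations an \emph{$f$-greedy schedule} if its $t^\text{th}$ iteration proposes an inclusion-maximal set of disjoint merges and applies all of them, except that it may cancel any that involve a cluster larger than $f(t)$. All choices can depend on the entire input.

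\begin{theorem}\label{thm:lower}
Suppose that $f(t)/\rho^t\to\infty$. There are trees with $n$ nodes and $\sigma$ labels on which every $f$-greedy schedule produces a top DAG of size $\omega(n/\log_\sigma n)$, as $\log_\sigma n\to\infty$. If $f(t)=\alpha^t$ for a constant $\alpha>\rho$, the size is $\Omega(\frac{n}{\log_\sigma n}\log\log_\sigma n)$.
\end{theorem}

The original algorithm is $f$-greedy for every $f$, so this contains the lower bound of~\cite{DG}. It also shows that the cap $\rho^t$ cannot be raised by any factor tending to infinity.

The number $\rho$ appears because it is the best rate at which all trees can be contracted. The known bound on the height of the greedy top tree is $\log_{8/7}n\approx5.19\log_2n$~\cite{BGLW,HR}, and the analysis in~\cite{DG} gives about $\log_{10/9}n\approx6.58\log_2n$ for the slowed-down version. We improve both to $\log_\rho n\approx2.465\log_2n$ and prove a matching lower bound for all constructions.

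\begin{theorem}\label{thm:height}
On every tree with $n\ge2$ nodes, the algorithm of Bille et al. builds a top tree of height at most $\log_\rho n$, and the slowed-down algorithm with $\alpha=\rho$ builds one of height at most $\log_\rho n+O(1)$. For every $n\ge2$, there is a tree with $n$ nodes all of whose top trees, in the sense of~\cite{BGLW}, have height greater than $\log_\rho n-4$.
\end{theorem}

Thus $\alpha=\rho$ gives optimal worst-case size up to a constant factor and optimal worst-case height up to an additive constant, with an algorithm that uses neither $n$ nor $\sigma$. The quantity $2.465\log_2n$ is also the upper bound of Brent, Kuck and Maruyama~\cite{BKM} for a related problem, the parallel evaluation of arithmetic expressions without division. We do not use their result.

Section~\ref{se:prelim} fixes the notation and describes both algorithms. Section~\ref{se:lower} contains the lower bounds and Section~\ref{se:upper} the upper bounds.

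\section{Preliminaries}\label{se:prelim}

Trees are rooted and ordered, and their nodes are labeled. A \emph{leaf edge} is an edge whose lower endpoint is a leaf. A node is \emph{unary} if it has exactly one child and is not the root. A \emph{chain} is a maximal downward path whose inner nodes are all unary. The chains partition the edges. The topmost edge of a chain is its \emph{head}, so an edge is a head exactly when its upper endpoint is not unary.

Two edges are \emph{adjacent} if they meet at a unary node, or if they lead to consecutive children of the same node. Some adjacent pairs can be \emph{merged} into one edge.
\begin{itemize}
\item A \emph{vertical merge} joins two edges that meet at a unary node, and removes this node.
\item A \emph{horizontal merge} joins two edges that lead to consecutive siblings, at least one of which is a leaf, and removes one such leaf.
\end{itemize}
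Merges are \emph{disjoint} if they share no edge, and then they can be applied simultaneously. A merge never creates a leaf, increases the number of children of a node, or increases the depth of a node.

A \emph{schedule} for a tree $T$ is a sequence $T=\TF_0,\TF_1,\ldots$ that ends with a single edge, in which iteration $t$ obtains $\TF_t$ from $\TF_{t-1}$ by a set of disjoint merges. We identify an edge of $\TF_t$ with the set of edges of $T$ from which it was assembled. This set is a \emph{cluster}, and its \emph{size} is its number of edges. A cluster consists of the edges from a \emph{top boundary node} to a range of its consecutive children, together with everything below them, except possibly for everything below one \emph{bottom boundary node}. Any two clusters of a schedule are nested or disjoint.

The clusters of a schedule form its \emph{top tree}, in which a merged cluster is the parent of its two parts. A leaf of the top tree stores the labels of the endpoints of its edge, and an inner node stores one of five merge types. In this way the subtree of a cluster determines the cluster as a labeled tree. The \emph{top DAG} has one node for each distinct subtree of the top tree. These are the top trees of~\cite{BGLW,DG,HR,LRS}. We do not consider the unrooted variant used for dynamic trees, which allows further merges. Every top tree of height $h$ arises from a schedule with $h$ iterations: create each cluster in the iteration equal to its height.

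Given $\TF_{t-1}$, the rule of Bille et al. proposes the following disjoint merges. Both steps refer to $\TF_{t-1}$, so, as in~\cite{DG}, a cluster is not merged again in the iteration that creates it.

\paragraph{Horizontal merges.} At every node, group the edges to its children into consecutive pairs from the left, and propose each pair that contains a leaf edge. If a leaf edge is left over and the pair before it contains no leaf edge, also propose the last two edges.

\paragraph{Vertical merges.} In every chain, take the edges not used in the previous step and propose them in consecutive pairs from the bottom. If their number is odd, the topmost one is left over.

\medskip
The original algorithm applies all proposed merges. The slowed-down one is Algorithm~\ref{alg}.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\For{$t=1,2,\ldots$, as long as $\TF_{t-1}$ has at least two edges}
\State compute the merges proposed for $\TF_{t-1}$
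\State cancel those that involve a cluster of size greater than $\alpha^t$
\State obtain $\TF_t$ by applying the others
\EndFor
\State \Return the top DAG of the schedule
\end{algorithmic}
\caption{The slowed-down algorithm of~\cite{DG} with parameter $\alpha>1$.}\label{alg}
\end{algorithm}

In a tree with at least two edges, an edge that occurs in no proposed merge is of one of three kinds:
\begin{enumerate}
\item[(i)] a head that is not a leaf edge;
\item[(ii)] the second edge of a chain whose head occurs in a proposed horizontal merge;
\item[(iii)] a leaf edge leading to a last child, where the edges to the two preceding children form a proposed horizontal merge.
\end{enumerate}
No two such edges can be merged. Indeed, in a vertical pair the lower edge would be of kind (ii), and in a horizontal pair the leaf edge would be of kind (iii). In both cases its partner is already used. So the proposed set is maximal, and Algorithm~\ref{alg} follows an $f$-greedy schedule with $f(t)=\alpha^t$.

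\section{A lower bound for all greedy schedules}\label{se:lower}

We prove Theorem~\ref{thm:lower} and the lower bound in Theorem~\ref{thm:height}. From~\cite{DG} we take the idea of combining a long, uniquely labeled path with small trees that are contracted slowly. The new difficulty is that the schedule is unknown. It could try to finish all small trees at the same time, merge them with each other, and touch the path only once. To prevent this, we use trees whose finishing time no greedy schedule can change by more than an additive constant.

A tree is \emph{planted} if its root has one child. A \emph{branch} of $T$ is an edge together with everything below it. If a node other than the root has exactly two children, the two branches starting at it are \emph{twins}. For planted trees $X$ and $Y$, let $\langle X,Y\rangle$ be the planted tree that has twins $X$ and $Y$ directly below a new root edge. Let $R_0,R_1,R_2$ be paths with $1,2,3$ edges, and define
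\[
R_h=\langle R_{h-2},R_{h-3}\rangle\qquad\text{for }h\ge3.
\]
We write $|X|$ for the number of edges of $X$, and measure depth in edges. The numbers $|R_h|+1$ are the Padovan numbers $2,3,4,5,7,9,12,\ldots$, which satisfy $N_h=N_{h-2}+N_{h-3}$. By induction,
\begin{equation}\label{eq:R}
|R_h|+1\le\rho^{h+3},\qquad\qquad \operatorname{depth}(R_h)\le h/2+2.
\end{equation}

Fix a schedule. A branch is \emph{finished at time $t$} if it is contained in one edge of $\TF_t$. A set $X$ of edges of $T$ is \emph{isolated at time $t$} if it is a union of edges of $\TF_t$, none of which can be merged with an edge outside $X$. In that case every maximal set of disjoint merges of $\TF_t$ restricts to a maximal set inside $X$, and $X$ is also a union of edges of $\TF_{t+1}$.

\begin{lemma}\label{le:twins}
If neither of two twins is finished at time $t$, then both are isolated at time $t$.
\end{lemma}
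\begin{proof}
Let $v$ be their common node. It cannot be removed while it has two children. It can lose a child only if one of its two child edges is a leaf edge, and such an edge is a whole twin. Hence $v$ is a node of $\TF_t$ with two children, neither of which is a leaf. No two edges incident to $v$ can be merged, and each twin meets the rest of the tree only in $v$.
\end{proof}

\begin{lemma}\label{le:slow}
Let $R_h$ be a branch of $T$. In every schedule:
\begin{enumerate}
\item[(a)] the branch is not finished at any time $t<h$;
\item[(b)] every edge of $\TF_t$ contained in the branch has size at most $\rho^{t+6}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both parts are proved by induction on $h$.

For $h\le2$, part (a) holds because clusters at time $t$ have size at most $2^t$. Let $h\ge3$, and let $v$ be the common node of the twins $X=R_{h-2}$ and $Y=R_{h-3}$. Suppose that the two child edges of $v$ are merged in iteration $u$. One of them is a leaf edge, so $X$ or $Y$ is finished at time $u-1$. The node $v$ is still present in $\TF_u$, so the edge above $v$ and the edge below it are distinct and both intersect $R_h$.

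If $X$ is finished at time $u-1$, then $u\ge h-1$, and at least one more iteration is needed. Otherwise $Y$ is finished, so $u\ge h-2$. In this case $X$ consists of at least two edges of $\TF_{u-1}$, and its topmost edge is merged with $Y$. Thus at least three edges of $\TF_u$ intersect $R_h$, and at least two more iterations are needed. This proves (a).

For $h\le t+3$, part (b) follows from~\eqref{eq:R}. For $h>t+3$, both twins are isolated at time $t$ by (a) and Lemma~\ref{le:twins}. An edge of $\TF_t$ contained in $R_h$ is then the original root edge or lies within one twin, where the induction hypothesis applies.
\end{proof}

This already gives the lower bound in Theorem~\ref{thm:height}, which is trivial for $n=2$. For $n\ge3$, take $h=\lfloor\log_\rho n\rfloor-3$. By~\eqref{eq:R}, we can attach leaves to the root of $R_h$ to obtain exactly $n$ nodes. By Lemma~\ref{le:slow}(a), every top tree of the result has height at least $h$.

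The next lemma shows that maximal sets of merges cannot be much slower on $R_h$.

\begin{lemma}\label{le:depth}
Consider a planted tree of depth $d$ in which every node has at most two children. After $r$ iterations, each applying a maximal set of disjoint merges, its depth is at most $\max\{1,\,d-r/2+1\}$.
\end{lemma}
\begin{proof}
If a leaf has depth $p$ and ends a chain of $\ell$ edges, define its \emph{score} as $2p-\min\{\ell-1,2\}$. Let $\psi$ be the largest score, so that $2d-2\le\psi\le2d$. It suffices to show that every iteration decreases $\psi$, unless the tree is a single edge. Consider a leaf $x$ that survives the iteration, with $p$ and $\ell$ taken before the iteration.
\begin{itemize}
\item If $\ell\ge3$, then by maximality one of the last two edges of the chain is merged. The merge is vertical, so the depth of $x$ decreases. Two consecutive unary nodes cannot both be removed, so the chain of $x$ keeps at least two edges. The score drops from $2p-2$ to at most $2p-3$.
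\item If $\ell=2$, then either the two edges are merged with each other, or the head is merged horizontally. In the first case the depth of $x$ decreases. In the second, the upper endpoint of the head becomes unary, and the chain of $x$ has at least three edges. The score drops from $2p-1$ to at most $2p-2$.
\item If $\ell=1$ and the sibling of $x$ is a leaf, then the two leaf edges can only be merged with each other. By maximality they are, and their parent becomes unary. The score drops from $2p$ to at most $2p-1$.
\item If $\ell=1$ and the sibling of $x$ is not a leaf, take a leaf below the sibling. It has depth at least $p+2$, or it has depth $p+1$ and ends a chain of at most two edges. Hence $\psi\ge2p+1$, while the new score of $x$ is at most $2p$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Decreasing $f$ only enlarges the class of $f$-greedy schedules. We may therefore assume that
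\begin{equation}\label{eq:f}
f(0)\le1\qquad\text{and}\qquad f(t-1)\le f(t)\le\tfrac75f(t-1)\quad\text{for }t\ge1.
\end{equation}
To achieve this, replace $f(t)$ by $\min_{u\ge t}f(u)$, decrease $f(0)$ if necessary, and then replace $f(t)$ by $\min_{0\le j\le t}(7/5)^{t-j}f(j)$. As $7/5>\rho$, we still have $f(t)/\rho^t\to\infty$. The function $\alpha^t$ becomes $\min\{\alpha,7/5\}^t$, so in that case we may assume $\rho<\alpha\le7/5$.

Fix an integer $t_0\ge0$ such that $f(t)\ge\rho^{t+5}$ for all $t>t_0$, and let $D=t_0+8$. Define
\[
k=\lceil\log_\sigma n\rceil,\qquad h=\min\{t: f(t)\ge16k\},\qquad s=\Big\lfloor\frac{\log_\rho k-h-7}{D}\Big\rfloor .
\]
By~\eqref{eq:f} we have $k\ge f(h)/23$. Hence, as $k\to\infty$, all of $h$, $k/\rho^h$ and $s$ tend to infinity, and we may assume that $h\ge t_0$ and $s\ge1$. If $f(t)=\alpha^t$, then $h=\log_\alpha k+O(1)$ and $s=\Omega(\log k)$.

\paragraph{The tree.}
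Let $G_0$ be $\langle R_h,R_h\rangle$ with the root edge replaced by a path $P$ of $k$ edges. For $i=1,\ldots,s$, let
\[
G_i=\langle G_{i-1},R_{h+iD}\rangle .
\]
We call $G_s$ the \emph{gadget}, and the $s+2$ trees $R_h,R_h,R_{h+D},\ldots,R_{h+sD}$ used to build it its \emph{timers}. By~\eqref{eq:R} and $\rho^D\ge2$,
\[
|G_s|\le k+3\rho^{h+sD+3}\le k+\rho^{h+sD+7}\le2k .
\]
The tree $T$ consists of $m=\lfloor(n-1)/(2k)\rfloor$ gadgets with a common root, and enough further leaves attached to the root to have $n$ nodes. Since $\sigma^k\ge n$, we can label the lower endpoints of the edges of $P$ with a different word in each gadget. The other labels are arbitrary.

Fix an $f$-greedy schedule and a gadget. We claim that each of $G_0,\ldots,G_{s-1}$ is a cluster of the schedule.

\paragraph{The first $h$ iterations.}
By Lemma~\ref{le:slow}(a), no timer, and hence no $G_i$, is finished before time $h$. By Lemma~\ref{le:twins}, the timers and $G_0,\ldots,G_{s-1}$ are isolated at all times $t<h$. The same holds for $P$, which is $G_0$ without two timers.

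Suppose that $P$ consists of $x_t+1$ edges of $\TF_t$, and so has $x_t$ adjacent pairs. One merge intersects at most three pairs, so iteration $t\le h$ proposes at least $x_{t-1}/3$ merges in $P$. At most $k/f(t)$ of them are cancelled, as each needs its own cluster larger than $f(t)$. Thus $x_t\le\frac23x_{t-1}+k/f(t)$, and~\eqref{eq:f} gives
\[
f(t)x_t\le\tfrac{14}{15}f(t-1)x_{t-1}+k .
\]
Since $f(0)x_0\le k$, induction yields $f(t)x_t\le15k$. Therefore $x_h<1$, that is, $P$ is a single edge of $\TF_h$.

By Lemma~\ref{le:slow}(b), the clusters inside a timer at the start of iteration $t$ have size at most $\rho^{t+5}$. So no merge inside a timer is cancelled in iterations $t_0+1,\ldots,h$. The first $t_0$ iterations do not increase its depth. By~\eqref{eq:R} and Lemma~\ref{le:depth}, the depth of the timer $R_{h+iD}$ in $\TF_h$ is at most
\[
\frac{h+iD}{2}+2-\frac{h-t_0}{2}+1=\frac{iD+t_0}{2}+3 .
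\]
As $P$ is a single edge and $D\ge2$, induction on $i<s$ shows that the depth of $G_i$ in $\TF_h$ is at most $(iD+t_0)/2+4$.

\paragraph{The later iterations.}
Fix $i<s$. The twin of $G_i$ is $R_{h+(i+1)D}$, which is not finished before time $h+(i+1)D$. Before that time, $G_i$ remains isolated until it becomes a single edge. No merge inside $G_i$ is cancelled in an iteration $t>h$, because $f(t)\ge16k>|G_i|$. If $G_i$ has not become a single edge earlier, Lemma~\ref{le:depth} bounds its depth at time $h+(i+1)D$ by
\[
\frac{iD+t_0}{2}+4-\frac{(i+1)D}{2}+1=1 .
\]
A planted tree of depth $1$ is a single edge, which proves the claim.

We have found $ms$ clusters that are pairwise different as labeled trees. Indeed, those with different $i$ have different sizes, and those with the same $i$ carry different words on $P$. Hence the top DAG has at least $ms=\Omega(s\cdot n/\log_\sigma n)$ nodes, and both statements follow from the estimates on $s$.
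\end{proof}

\section{A tight analysis of the slowed-down algorithm}\label{se:upper}

We now show that the rule of Bille et al. contracts every tree at rate $\rho$. The number of edges need not drop by this factor in a single iteration: for instance, a planted tree in which the middle one of three sibling edges is extended by a leaf edge goes from five edges to four. We therefore weight the edges. Let $c=\rho^2-\rho=0.430\ldots$, and assign weights as follows.
\[
\begin{array}{l|cc}
 & \text{leaf edge} & \text{other edge}\\\hline
\text{head} & 1 & 0\\
\text{not a head} & \rho & c
\end{array}
\]
The weights depend only on the shape of the current tree $\TF$. Let $\Phi(\TF)$ be their sum. If $\TF$ has $m$ edges, then
\begin{equation}\label{eq:phi}
m/5\le\Phi(\TF)\le m .
\end{equation}
The upper bound holds for each chain separately. For the lower bound, at most $\Phi(\TF)/c$ edges are not heads. Every chain ends in a leaf or in a node with at least two children, so there are at most twice as many heads as leaves, and hence at most $2\Phi(\TF)$.

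Suppose that $m\ge2$. We partition the edges into \emph{cells}, using the kinds of unused edges from Section~\ref{se:prelim}. An edge of kind (i) is a cell by itself. The two edges of a proposed vertical merge form a cell. The two edges of a proposed horizontal merge form a cell together with the edge of kind (ii) directly below them and the edge of kind (iii) directly to their right, if these exist. Every cell has at most four edges and is connected with respect to adjacency.

\begin{lemma}\label{le:cell}
Apply any subset of the proposed merges. If no merge in a cell of total weight $W$ is cancelled, then the edges arising from this cell have total weight at most $W/\rho$.
\end{lemma}
\begin{proof}
A surviving node is a leaf exactly if it was one before, and a surviving unary node remains unary. A node becomes unary only if it had two children and the edges to them are merged. This affects the weight of the merged edge alone, so we can examine each cell separately.

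An edge of kind (i) keeps weight $0$.

The result of a vertical merge is a head exactly if the upper edge was, and a leaf edge exactly if the lower edge was. If the upper edge is a head, the weight of the cell changes from $c$ to $0$ or from $\rho$ to $1$. Otherwise it changes from $2c$ to $c$ or from $c+\rho=\rho^2$ to $\rho$.

A horizontal merge joins a leaf edge of weight $1$ with another head $e$, and we view the result as $e$. Let $w$ be the total weight of $e$ and the edge of kind (ii) below it, if there is one. Then $w\in\{0,c,1,\rho\}$, so
\[
\rho w\le w+(\rho-1)\rho=w+c .
\]
If the cell has no edge of kind (iii), then $W=w+1$. The edge $e$ may cease to be a head, which adds $c$ or $\rho-1<c$ to its weight. The new weight is thus at most $w+c$, and
\[
\rho(w+c)\le w+c+\rho c=w+\rho^3-\rho=w+1 .
\]
If the cell has an edge of kind (iii), then $W=w+2$ and $e$ remains a head. The new weight is $w+1$, and $\rho(w+1)\le w+c+\rho=w+\rho^2<w+2$.
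\end{proof}

It remains to pay for the cancelled merges. Iteration $t$ has at most $n/\alpha^t$ of them, so the argument of~\cite{DG} would now give $\Phi(\TF_t)\le\Phi(\TF_{t-1})/\rho+O(n/\alpha^t)$. This suffices for $\alpha<\rho$, but loses a factor of $t$ for $\alpha=\rho$, because the same edges of $T$ may be charged in every iteration. We avoid this by charging only the maximal clusters that were ever too large. Whatever happens inside such a cluster affects the rest of the tree only at its boundary.

\begin{lemma}\label{le:count}
Let $\beta=\min\{\alpha,\rho\}$. If Algorithm~\ref{alg} performs at least $t$ iterations, then $\TF_t$ has $O(n/\beta^t)$ edges.
\end{lemma}
\begin{proof}
Call a cluster \emph{big in iteration $u$} if it is an edge of $\TF_{u-1}$ of size greater than $\beta^u$. Every merge cancelled in iteration $u$ involves such a cluster. Among all clusters that are big in some iteration $u\le t$, let $H_1,\ldots,H_r$ be the inclusion-maximal ones. Let $u_i\le t$ be the last of these iterations in which $H_i$ is big. The clusters $H_i$ are disjoint, so
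\begin{equation}\label{eq:disjoint}
\sum_{i=1}^r\beta^{u_i}\le n .
\end{equation}
Call an edge of $\TF_u$ \emph{hidden} if it is contained in some $H_i$ with $u_i>u$. Let $\Psi_u$ be the total weight of the other edges of $\TF_u$. Then $\Psi_0\le n$ and $\Psi_t=\Phi(\TF_t)$.

Fix an iteration $u\le t$. Call $H_i$ \emph{active} if $u_i\ge u$, and let $a_u$ be the number of active clusters. An active $H_i$ is an edge of $\TF_{u_i-1}$, so it is a union of edges of $\TF_{u-1}$. The edges that make up the active clusters are exactly the hidden edges of $\TF_{u-1}$.

Every cluster $C$ that is big in iteration $u$ is hidden. Indeed, $C\subseteq H_i$ for some $i$. If we had $u_i<u$, then $H_i$ would be contained in an edge of $\TF_{u-1}$. This would force $H_i=C$, contrary to the choice of $u_i$.

We divide the cells of $\TF_{u-1}$ into three groups.
\begin{itemize}
\item Cells with no hidden edge. No merge in them is cancelled, so by Lemma~\ref{le:cell} they contribute at most $\Psi_{u-1}/\rho$ to $\Psi_u$ in total.
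\item Cells contained in one $H_i$ with $u_i>u$. The edges arising from them are hidden and contribute nothing.
\item All other cells. Each intersects an active $H_i$ such that $u_i=u$ or the cell is not contained in $H_i$. We charge the cell to this $H_i$.
\end{itemize}
If $u_i=u$, then $H_i$ is one edge of $\TF_{u-1}$ and intersects one cell. Otherwise, every cell charged to $H_i$ contains an adjacent pair with exactly one edge in $H_i$, because cells are connected. There are at most three such pairs: two at the top boundary node of $H_i$ and one at its bottom boundary node. So the third group has at most $3a_u$ cells, each contributing at most $4\rho$. As $12\rho<16$ and $\beta\le\rho$,
\[
\Psi_u\le\Psi_{u-1}/\beta+16a_u .
\]
Multiplying by $\beta^u$, summing over $u$ and using~\eqref{eq:disjoint}, we obtain
\[
\beta^t\Phi(\TF_t)\le n+16\sum_{u=1}^t\beta^ua_u
= n+16\sum_{i=1}^r\sum_{u=1}^{u_i}\beta^u
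\le\Big(1+\frac{16\beta}{\beta-1}\Big)n .
\]
The lemma now follows from~\eqref{eq:phi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:height}]
The lower bound was proved in Section~\ref{se:lower}. The height of a top tree is at most the number $h$ of iterations that built it, and we may assume $h\ge1$. A tree with at least two edges has two leaves or is a path, so its weight is at least $\rho$. For the original algorithm, Lemma~\ref{le:cell} and~\eqref{eq:phi} therefore give $\rho\le\Phi(\TF_{h-1})\le n/\rho^{h-1}$, that is, $h\le\log_\rho n$. For Algorithm~\ref{alg} with $\alpha=\rho$, Lemma~\ref{le:count} gives $\rho^h=O(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
For $\alpha\le\rho$, the lower bound is the counting bound from~\cite{BGLW}, which holds for all top DAGs. For $\alpha>\rho$, it follows from Theorem~\ref{thm:lower}.

For the upper bounds we count small and large clusters separately, as in~\cite{BGLW,DG}. Let $k=\lfloor\frac12\log_{20\sigma^2}n\rfloor=\Theta(\log_\sigma n)$, where we may assume that $k\ge2$. A subtree of the top tree with $j$ leaves has at most $4^j$ possible shapes, each with at most $5^j\sigma^{2j}$ labelings. So the clusters of size at most $k$ account for at most $\sum_{j\le k}(20\sigma^2)^j\le2\sqrt n=O(n/k)$ nodes of the DAG.

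If $\alpha\le\rho$, let $t$ be the largest integer with $2\alpha^t\le k$. The first $t$ iterations create no cluster larger than $k$. By Lemma~\ref{le:count}, only $O(n/\alpha^t)=O(n/k)$ merges remain after them. The DAG therefore has $O(n/k)$ nodes.

If $\alpha>\rho$, let $t=\lceil\log_\rho k\rceil$. The clusters created in one iteration are disjoint, so the first $t$ iterations create at most $tn/k$ clusters larger than $k$. By Lemma~\ref{le:count}, only $O(n/\rho^t)=O(n/k)$ merges remain after them. The DAG therefore has $O(\frac nk\log k)$ nodes.
\end{proof}

\begin{thebibliography}{9}

\bibitem{BGLW}
P.~Bille, I.~L. G{\o}rtz, G.~M. Landau, and O.~Weimann.
Tree compression with top trees.
\emph{Inf. Comput.}, 243:166--177, 2015. arXiv:1304.5702.

\bibitem{BKM}
R.~P. Brent, D.~J. Kuck, and K.~Maruyama.
The parallel evaluation of arithmetic expressions without division.
\emph{IEEE Trans. Computers}, C-22(5):532--534, 1973.

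\bibitem{DG}
B.~Dudek and P.~Gawrychowski.
Slowing down top trees for better worst-case compression.
In \emph{CPM}, LIPIcs 105, article 16, 2018.
Preprint titled \emph{Slowing down top trees for better worst-case bounds}, arXiv:1801.01059.

\bibitem{HR}
L.~H\"ubschle-Schneider and R.~Raman.
Tree compression with top trees revisited.
In \emph{SEA}, LNCS 9125, pages 15--27, 2015. arXiv:1506.04499.

\bibitem{LRS}
M.~Lohrey, C.~P. Reh, and K.~Sieber.
Optimal top dag compression.
arXiv:1712.05822, 2017.

\end{thebibliography}

\end{document}
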